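# SHARP SUBGROUP IDENTIFICATION FOR LONGITUDINAL BINARY DATA SPECIFIED BY TWO MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Customer segmentation from repeated purchase decisions often rests on a model that specifies only the means and correlations of binary responses. For this model, Zhu, Tang and Qu (2021) gave a subgroup identification theorem in which the number $N$ of subjects is fixed and the number $n$ of measurements grows. We determine how well the subgroups can be identified for general $N$ and $n$, in the worst case over all joint laws with the given moments. Suppose that the covariates and coefficients are bounded, the memberships are independent with probabilities bounded away from zero, and the correlation matrix is uniformly inside the range attainable by binary variables. A convex program assigns a number $\Lambda_i$ to each subject. With known parameters, consistent identification is possible if and only if $\sum_i\Lambda_i\to0$. Moreover, the optimal probability of exact recovery is $\exp(-\sum_i\Lambda_i)+O(\max_i\Lambda_i^{1/3})$. Under design and tuning conditions and a correct working correlation, a randomized procedure attains this probability asymptotically without knowing the coefficients or the number of subgroups. For well-conditioned designs and correlation matrices, the threshold is $N=o(n\Delta^2)$, where $\Delta$ is the smallest gap between subgroup effects.

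**Key words and phrases:** Chebyshev inequality, correlated binary data, generalized estimating equations, minimax risk, subgroup identification.

## 1. Introduction

A retailer who follows customers over many visits wants to know which of them react in the same way to a promotion. The responses are binary and serially dependent, and their joint distribution is rarely known. It is therefore common to model only the marginal means and a correlation matrix (Liang and Zeger (1986)). We ask how many customers can be segmented without error on the strength of these two moments.

Zhu, Tang and Qu (2021) studied this model using a concave pairwise fusion penalty. Let $C_n$ be the information matrix of their estimating equations, let $\tau_n$ measure the misspecification of the working correlation, and let $\Delta$ be the smallest gap between subgroup effects. Their Theorem 1 fixes the number $N$ of subjects and requires, besides regularity and tuning conditions,
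$$\tau_n^{-1}\lambda_{\min}(C_n)\to\infty,\qquad \Delta^2\tau_n^{-1}\lambda_{\min}(C_n)\to\infty. \tag{1.1}$$
It concludes that some local minimizer has the true partition with probability tending to one. The theorem does not say how fast $N$ may grow, whether (1.1) is the right condition, or how to select the local minimizer. Stokell, Shah and Tibshirani (2021) observed that local statements of this type, such as that of Ma and Huang (2017), can hold under conditions weaker than any estimator needs for recovery.

The literature on grouped panels allows $N$ to grow, but it uses independence or mixing over time. See Bonhomme and Manresa (2015), Liu et al. (2020), and Yu, Gu and Volgushev (2024), the last of whom treat logistic models with $\log N=o(n)$. For grouped estimating equations, Ito and Sugasawa (2023) state a bound that permits $N$ to be any fixed power of $n$. Our lower bound shows that such conclusions cannot follow from assumptions on means and correlations alone.

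The closest ideas come from classification with given moments. For real vectors, the sharp Chebyshev inequality is due to Marshall and Olkin (1960). It was developed through convex duality by Bertsimas and Popescu (2005) and Vandenberghe, Boyd and Comanor (2007), and applied to linear classifiers by Lanckriet et al. (2002). Frigyik and Gupta (2012) bounded the worst-case Bayes error from below by giving the classes a common atom, an idea that we use. These extremal laws are generally not binary. For discrete data with given pairwise marginals, Eban, Mezuman and Globerson (2014) and Razaviyayn, Farnia and Tse (2015) obtained factor-two guarantees under tree or separability conditions. The latter authors use randomized rules, as we do.

We replace (1.1) by a necessary and sufficient condition, and we find the optimal worst-case probability of exact recovery, including the constant in its exponent. This is Theorem 1. It assumes bounded covariates and coefficients, independent memberships with probabilities bounded below, and a strictly attainable correlation matrix. It places no restriction on the growth of $N$ or on the decay of the correlations. The main new tool is a construction of binary laws that have exactly the prescribed moments and nearly attain the multivariate Chebyshev bound.

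Three further results accompany this theorem. First, an explicit procedure attains the optimal probability with unknown coefficients and an unknown number of subgroups, under design and tuning conditions and a correct working correlation (Theorem 2). Second, for working correlations with eigenvalues bounded above and below, the sufficient condition (1.1) extends to growing $N$ and arbitrary subgroup sizes (Corollary 1). Third, examples show that (1.1) alone does not ensure recovery, and that recovery can be possible when (1.1) fails for the chosen working correlation.

Section 2 describes the model, and Section 3 presents the method and its theory. Section 4 gives examples, and Section 5 treats a model for in-store displays. Section 6 is a discussion. The proofs are in the Supplementary Material at the end of the paper.

## 2. A Two-Moment Model Framework

Subject $i\le N$ has a response $Y_i\in\{0,1\}^n$ and nonrandom covariate matrices $X_i$ and $Z_i$, with $p\ge1$ and $q\ge0$ columns. For $\vartheta=(\beta,\alpha)$, let $\mu_i(\vartheta)=h(X_i\beta+Z_i\alpha)$, where the inverse logit $h$ acts coordinatewise. Let $A_i(\vartheta)$ be the diagonal matrix of the corresponding Bernoulli variances. The Pearson residual of $x\in[0,1]^n$ is
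$$r_i(x,\vartheta)=A_i(\vartheta)^{-1/2}\{x-\mu_i(\vartheta)\}.$$

There are $K$ distinct subgroup effects $\gamma_1,\dots,\gamma_K$ and a common effect $\alpha$. Subject $i$ has membership $G(i)$ and effect $\beta_i=\gamma_{G(i)}$. Put $\Delta=\min_{k\ne l}\|\gamma_k-\gamma_l\|$. If $G(i)=k$, then $Y_i$ has mean and covariance
$$\mu_{ik}=\mu_i(\gamma_k,\alpha),\qquad \Sigma_{ik}=A_{ik}^{1/2}R^0A_{ik}^{1/2}, \tag{2.1}$$
where $A_{ik}=A_i(\gamma_k,\alpha)$ and $R^0$ is the true correlation matrix.

Let $\mathcal P$ be the set of all arrays $P=(P_{ik})$ of laws on $\{0,1\}^n$ that satisfy (2.1). Given $G$, the responses are independent and $Y_i\sim P_{i,G(i)}$. We write $\hat{\mathcal G}=\mathcal G$ when an estimated partition equals the partition induced by $G$. For a working correlation matrix $R$, put $\tau_n=\lambda_{\max}(R^{-1}R^0)\ge1$.

The following condition is in force throughout. Here $\kappa>0$ is a fixed small constant.

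**(B1)** The dimensions $p,q$ are fixed, the covariates are uniformly bounded, and each $X_i$ has full column rank. The effects $\gamma_k$ and $\alpha$ lie in known, fixed, compact convex sets $\mathcal B$ and $\mathcal A$, at distance at least $\kappa$ from their boundaries.

After decreasing $\kappa$, all means lie in $[\kappa,1-\kappa]$. The letters $c,C$ denote positive constants that depend only on the constants in the conditions. We write $\preceq$ for the positive semidefinite order and $\mathrm{Ber}(m)$ for the product Bernoulli law with mean $m$.

## 3. Methodology and Theory

### 3.1. A randomized assignment approach

Suppose first that the parameters are known, that $R^0$ is positive definite, and that a subject belongs to subgroup $k$ with probability $\pi_k>0$. Let $\mathcal S$ be the family of subsets of $\{1,\dots,K\}$ with at least two elements. For matrices $Q_k\succeq0$, put $f_k(x)=(x-\mu_{ik})'Q_k(x-\mu_{ik})$. Define
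$$\Lambda_i=\min_{Q_1,\dots,Q_K}\Big\{\sum_k\pi_k\operatorname{tr}(Q_k\Sigma_{ik}):\ \sum_{k\in S}f_k(x)\ge|S|-1\ \text{ for all }S\in\mathcal S,\ x\in[0,1]^n\Big\}, \tag{3.1}$$
and write $\Lambda=\sum_i\Lambda_i$ and $\Lambda_{\max}=\max_i\Lambda_i$.

The constraint for $S=\{k:f_k(x)<1\}$ shows that $\sum_k\{1-f_k(x)\}_+\le1$. Using a solution of (3.1), we assign subject $i$ to subgroup $k$ with probability $\{1-f_k(Y_i)\}_+$, and distribute the remaining probability arbitrarily.

The order of $\Lambda_i$ is determined by the simpler quantity
$$J_i=\min_{k\ne l}\ \min_{x\in[0,1]^n}\ \max_{g\in\{k,l\}}\ (x-\mu_{ig})'\Sigma_{ig}^{-1}(x-\mu_{ig}).$$
The next proposition is an instance of standard duality for moment problems.

**Proposition 1.** *Under every $P\in\mathcal P$, the rule misclassifies subject $i$ with probability at most $\Lambda_i$. Moreover,*
$$\Lambda_i=\max\Big\{\sum_{S\in\mathcal S}(|S|-1)w_S:\ \sum_{S\ni k}w_S(m_S-\mu_{ik})(m_S-\mu_{ik})'\preceq\pi_k\Sigma_{ik}\ \text{ for all }k\Big\}, \tag{3.2}$$
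*where $w_S\ge0$ and $m_S\in[0,1]^n$. In particular, $\min_k\pi_k/J_i\le\Lambda_i\le K2^K/J_i$.*

### 3.2. Implementation

We learn the parameters from a pilot sample, which must first be partitioned. Given initial estimates $\tilde\beta_i$ and a threshold $\lambda$, we join subjects $i$ and $j$ if $\|\tilde\beta_i-\tilde\beta_j\|\le\lambda$ and take the connected components. Thresholding pairwise distances is a familiar device; see Vogt and Linton (2017). We consider two initial fits.

The *convex fit* minimizes
$$l(\theta)=\sum_{i,j}\ell(y_{ij},X_{ij}\beta_i+Z_{ij}\alpha)$$
over $\theta=(\beta_1,\dots,\beta_N,\alpha)\in\mathcal B^N\times\mathcal A$. Here $\ell(y,t)$ is either the logistic loss or the exponential loss $2\exp\{-(2y-1)t/2\}$ (Friedman, Hastie and Tibshirani (2000)). Let $U=(\operatorname{diag}(X_i),Z)$ be the full design matrix, and let $H_U$ be the projection onto its column space. Let $e$ be the vector of the values of $-\partial\ell/\partial t$ at the true parameter. Given $G$, put
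$$\omega=E\|H_Ue\|^2\le(Np+q)\lambda_{\max}(R^0).$$
For the exponential loss, $e$ consists of the Pearson residuals, so $\omega=\operatorname{tr}\{H_U(I_N\otimes R^0)\}$.

The *testing fit* is intended for strong correlation and follows the method of Le Cam (1973) and Birgé (1983). Define
$$d_i(\vartheta,\vartheta^*)=n^{-1/2}\min_{x\in[0,1]^n}\big\{\|R^{-1/2}r_i(x,\vartheta)\|+\|R^{-1/2}r_i(x,\vartheta^*)\|\big\}.$$
Take an $\varepsilon$-net of $\mathcal B\times\mathcal A$ with at most $C\varepsilon^{-p-q}$ points. Since $r_i$ is affine in $x$, the minimax theorem gives, for each pair of distinct net points, vectors $a_{\vartheta\vartheta^*}$ and $a_{\vartheta^*\vartheta}$ in the unit ball such that
$$T_{\vartheta\vartheta^*}(x)+T_{\vartheta^*\vartheta}(x)\ge d_i(\vartheta,\vartheta^*)\quad\text{for all }x\in[0,1]^n, \tag{3.3}$$
where $T_{\vartheta\vartheta^*}(x)=n^{-1/2}a_{\vartheta\vartheta^*}'R^{-1/2}r_i(x,\vartheta)$. The fit for subject $i$ is a net point that minimizes $\max_{\vartheta^*\ne\vartheta}T_{\vartheta\vartheta^*}(Y_i)$. Its accuracy is governed by
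$$d(\lambda)=\min_{i,k}\ \inf\big\{d_i\big((\gamma_k,\alpha),(\beta^*,\alpha^*)\big):\ (\beta^*,\alpha^*)\in\mathcal B\times\mathcal A,\ \|\beta^*-\gamma_k\|>\lambda/2\big\}.$$

**Proposition 2.** *Let $N$, $K$, the memberships and $P\in\mathcal P$ be arbitrary. Let $0<\lambda\le1$ and $\lambda<\Delta/2$.*

*(i) Thresholding the convex fit gives $P(\hat{\mathcal G}\ne\mathcal G)\le C\omega/\{\lambda^2\lambda_{\min}(U'U)\}$.*

*(ii) If $\lambda_{\min}(R)\ge\kappa$ and $0<\varepsilon\le c\min\{1,d(\lambda)\}$, thresholding the testing fit gives $P(\hat{\mathcal G}\ne\mathcal G)\le CN\tau_n/(n\varepsilon^{p+q+2})$.*

Part (i) already removes the restriction to fixed $N$. The matrix in (1.1) is $C_n=U'A^{1/2}(I_N\otimes R^{-1})A^{1/2}U$, where $A$ is the diagonal matrix of all true variances. Let $P_\tau(t,\lambda)=\lambda\int_0^t\{1-x/(\tau\lambda)\}_+dx$ be the minimax concave penalty.

**Corollary 1.** *In Proposition 2(i), suppose that the eigenvalues of $R$ lie in $[\kappa,1/\kappa]$ and that $\Delta\ge(\tau+2)\lambda$. Then, with probability at least*
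$$1-\frac{CN\tau_n}{\lambda^2\lambda_{\min}(C_n)},$$
*we have $\hat{\mathcal G}=\mathcal G$, and the minimizer of $l$ under the partition $\hat{\mathcal G}$ is a local minimizer of $n^{-1}l(\theta)+\sum_{i<j}P_\tau(\|\beta_i-\beta_j\|,\lambda)$.*

The criterion in Corollary 1 uses a loss that ignores the correlation, divided by $n$. To obtain the optimal constant, we apply thresholding only to a pilot sample and use the rule of Section 3.1 for all other subjects.

**Algorithm 1.** Choose a pilot size $2M\le N$, a threshold $\lambda$, and a working matrix $R$.

*Step 1.* Partition subjects $1,\dots,2M$ by thresholding an initial fit. Name the $\hat K$ groups in order of appearance, and let $\hat\pi_k$ be their relative frequencies.

*Step 2.* Under this partition, minimize the convex loss of subjects $1,\dots,M$ over $\eta=(\gamma_1,\dots,\gamma_{\hat K},\alpha)\in\mathcal B^{\hat K}\times\mathcal A$. Call the result $\tilde\eta$.

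*Step 3.* Let $W_i\eta$ be the linear predictor of subject $i$ under the partition. Among the parameters within $M^{-1/4}$ of $\tilde\eta$, let $\hat\eta$ minimize the norm of
$$\psi(\eta)=\frac1{Mn}\sum_{i=M+1}^{2M}W_i'A_i(\tilde\eta)^{1/2}R^{-1}r_i(Y_i,\eta).$$

*Step 4.* For each $i>2M$, solve (3.1) with $\hat\pi$, $\hat\eta$ and $R$ in place of the true quantities. Draw the labels independently by the rule of Section 3.1.

If a step is undefined, the output is arbitrary.

### 3.3. Theoretical properties

We first determine the best possible performance. We need two further conditions.

**(B2)** The memberships are independent, $K\ge2$, and $P\{G(i)=k\}=\pi_k\ge\kappa$.

**(B3)** For all $i$ and $k$, some binary vector has mean $\mu_{ik}$ and correlation matrix $I+(1+\kappa)(R^0-I)$.

Binary variables with given means cannot have an arbitrary correlation matrix (Chaganty and Joe (2006)). Condition (B3) asks that $R^0$ remain attainable after a small inflation. It holds in the following cases, with $\kappa$ decreased if necessary.

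- It always holds for $R^0=I$.
- It holds for a fixed exchangeable correlation $\rho>0$ whenever a fixed $\rho^*>\rho$ is attainable. If all logits lie in $[-b,b]$, then $\rho^*=e^{-b}$ is attainable: mix the two laws $\mathrm{Ber}(\mu\pm\sqrt{\rho^*}\sigma)$ equally, where $\sigma$ is the vector of standard deviations.
- It holds for an AR(1) matrix with fixed $|\rho|<1$ if the binary Markov chains with these moments have transition probabilities bounded away from zero. This is proved in Section S6.

Define the optimal probability of exact recovery by
$$\Pi^*=\sup_{\hat{\mathcal G}}\ \inf_{P\in\mathcal P}P(\hat{\mathcal G}=\mathcal G).$$
The supremum covers all procedures, including randomized procedures that know $K$, $\pi$, $\gamma$, $\alpha$ and $R^0$.

**Theorem 1.** *Under (B1)–(B3), the following hold for all $N\ge2$ and all $n$.*

*(i) We have $c\min(1,\Lambda)\le1-\Pi^*\le\Lambda$. Hence $\Pi^*\to1$ if and only if $\sum_{i=1}^NJ_i^{-1}\to0$.*

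*(ii) We have $|\Pi^*-e^{-\Lambda}|\le C\Lambda_{\max}^{1/3}$.*

Condition (B3) gives $\Sigma_{ik}\succeq cI$, so $J_i\le Cn\Delta^2$. Thus $N=o(n\Delta^2)$ is necessary for every design and correlation matrix covered by the theorem, even if the responses are exactly uncorrelated. If $\lambda_{\max}(R^0)\le C$ and $X_i'X_i\succeq cnI$, then $J_i\asymp n\Delta^2$, and the same condition is sufficient.

We next show that the parameters need not be known. Let $W_{ik}$ be the matrix $W_i$ when subject $i$ is placed in subgroup $k$.

**(B4)** We have $\lambda_{\min}(R)\ge\kappa$, $M\to\infty$ and $\tau_n=o(M)$. With $i$ ranging over either half of the pilot sample,
$$\sum_i\sum_k\pi_kW_{ik}'A_{ik}^{1/2}R^{-1}A_{ik}^{1/2}W_{ik}\succeq\kappa MnI.$$

**(B5)** Part (i) or (ii) of Proposition 2 applies to the fit used for the $2M$ pilot subjects, and its bound tends to zero.

A testing fit in Step 1 may use a different working matrix from the later steps. Let $\Lambda_i^R$ be (3.1) computed with $R$ in place of $R^0$.

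**Theorem 2.** *Suppose that (B1), (B2), (B4) and (B5) hold and that $\tau_n\max_i\Lambda_i^R\to0$. Then Algorithm 1 satisfies*
$$\inf_{P\in\mathcal P}P(\hat{\mathcal G}=\mathcal G)\ge\exp\Big(-\tau_n\sum_i\Lambda_i^R\Big)-o(1).$$
*If, in addition, $R=R^0$ and (B3) holds, then*
$$\inf_{P\in\mathcal P}P(\hat{\mathcal G}=\mathcal G)=e^{-\Lambda}+o(1)=\Pi^*+o(1). \tag{3.4}$$
*Suppose further that $n\ge2$ and that $R^0$ is AR(1) with fixed $|\rho|<1$, or exchangeable with fixed $0<\rho<1$. Then (3.4) remains true when Steps 3 and 4 use the moment estimate of $\rho$ from the first $M$ subjects.*

For regular designs, the tuning can be fixed in advance, and no relation between $N$, $n$ and $\Delta$ is needed.

**Corollary 2.** *Suppose that (B1)–(B3) hold, $R=R^0$, $\lambda_{\max}(R^0)\le C$, and $(X_i,Z_i)'(X_i,Z_i)\succeq cnI$ for all $i$. Use the convex fit with $M=\lfloor\sqrt N\rfloor$ and $\lambda^2=\min(1,N^{3/4}/n)$. Then (3.4) holds as $N\to\infty$, and $\Lambda\asymp N/(n\Delta^2)$.*

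## 4. Analytical Examples

### 4.1. Example 1: two opposite effects

Assume (B1)–(B3) with $p=1$, $q=0$, and effects $\pm\gamma$. The two subgroups have a common covariance $\Sigma_i$. Their squared Mahalanobis distance is
$$D_i^2=4s_i'(R^0)^{-1}s_i,\qquad s_{ij}=\sinh(X_{ij}\gamma/2).$$
By the triangle inequality, the optimal point in (3.2) lies on the segment between the means. Hence $\Lambda_i=(\sqrt{\pi_1}+\sqrt{\pi_2})^2/D_i^2$. If $\min_iD_i\to\infty$, then
$$\Pi^*=\exp\Big\{-(\sqrt{\pi_1}+\sqrt{\pi_2})^2\sum_iD_i^{-2}\Big\}+o(1).$$

By comparison, assignment to the nearest mean in Mahalanobis distance has worst-case recovery probability $\exp(-4\sum_iD_i^{-2})+o(1)$. Chebyshev's inequality bounds its error by $4/D_i^2$. For the reverse bound, apply Lemma 1 of Section S3 with $\delta=D_i^{-1/2}$ and mass $\{(1/2+\delta)D_i\}^{-2}$ at
$$m=\mu_{ik}+(1/2+\delta)(\mu_{il}-\mu_{ik}).$$
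Under $\mathrm{Ber}(m)$, the statistic $(\mu_{il}-\mu_{ik})'\Sigma_i^{-1}Y_i$ has variance $O(D_i^2)$, and its mean exceeds the decision boundary by $D_i^{3/2}$. The error is therefore $\{4-o(1)\}/D_i^2$. Asymptotically, the worst-case recovery probability of this rule is thus at most the square of the optimal one.

### 4.2. Example 2: diverging information without identification

Let $p=1$ and $q=0$. Let $X_{ij}=1$ at half of the visits and $X_{ij}=2$ at the others. Take $\gamma_1=\log4$, $\gamma_2=\log9$ and $\pi_1=\pi_2=1/2$. Let $R=R^0$ be exchangeable with $\rho=1/100$. Condition (B3) holds because $1/100<1/81$.

The entries of $A_{ik}^{1/2}X_i$ are $2/5$ and $8/17$ for $k=1$, and $3/10$ and $9/41$ for $k=2$. Since $R^{-1}\succeq I-\mathbf 1\mathbf 1'/n$, we have $\lambda_{\min}(C_n)\ge cn$. Also $\tau_n=1$, so (1.1) holds.

Now let $x$ equal $131/155$ at the first kind of visit and $30/31$ at the second. Direct calculation gives
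$$r_i(x,\gamma_1)=\tfrac{7}{62}\mathbf 1,\qquad r_i(x,\gamma_2)=-\tfrac{17}{93}\mathbf 1.$$
Because $\mathbf 1'R^{-1}\mathbf 1\le100$, we have $J_i<4$. By Theorem 1, $1-\Pi^*\ge c$ for all even $n$, even when $N=2$. The local information $C_n$ misses the fact that a common subject effect can move both subgroups to the same point. This example concerns (1.1) alone; Zhu, Tang and Qu (2021) impose further regularity conditions and assert only the existence of a local minimizer.

### 4.3. Example 3: identification under an arbitrary correlation

Let the rows $(X_{ij},Z_{ij})$ be independent copies of a bounded, centered vector with nonsingular covariance. Assume that the model holds conditionally on the design and that $R^0$ does not depend on it. If $N=o(n)$, Hoeffding's inequality gives $U'U\succeq cn\operatorname{diag}(I_{Np},NI_q)$ with probability tending to one. For the exponential loss, we then have
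$$\omega\le\frac Cn\sum_i\big\{\operatorname{tr}(X_i'R^0X_i)+N^{-1}\operatorname{tr}(Z_i'R^0Z_i)\big\}=O_p(N),$$
because $\operatorname{tr}R^0=n$. Proposition 2(i) gives exact recovery when $N=o(n\lambda^2)$, whatever $R^0$ is and without estimating it. In contrast, (1.1) fails under working independence when $R^0$ is exchangeable with a fixed $\rho>0$.

## 5. Application to an In-Store Display Model

Zhu, Tang and Qu (2021) fitted the model
$$\operatorname{logit}E(y_{ij})=\alpha_0+\alpha_1z_{ij}+\beta_ix_{ij}$$
with exchangeable correlation, where $x_{ij}$ indicates a display and $z_{ij}$ is a log time lag. We verify the conditions of Theorem 2 for an idealized design.

Assume (B1)–(B3) with fixed parameters, $\alpha_1\ne0$ and $0<\rho<1$. Let the pairs $(x_{ij},z_{ij})$ be bounded, independent and identically distributed. Suppose that both values of $x$ have positive probability, and that the support of $z$ given either value contains an interval. Let $N\to\infty$ with $\log N=o(n)$, and fix $0<\lambda<\min(1,\Delta/2)$.

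Put
$$\varphi_u(t)=h(t)+u\sqrt{h(t)\{1-h(t)\}}=\frac12+\frac{\sinh(t/2)+u}{2\cosh(t/2)}.$$
Every exchangeable $R$ with correlation in $(0,1)$ satisfies $R^{-1}\succeq I-\mathbf 1\mathbf 1'/n$. Centering the two Pearson residuals in the definition of $d_i$ therefore gives
$$d_i(\vartheta,\vartheta^*)^2\ge\min_{|u|,|u^*|\le C}\frac1n\sum_j\{\varphi_u(t_{ij})-\varphi_{u^*}(t_{ij}^*)\}^2,$$
where $t_{ij}$ and $t_{ij}^*$ are the two linear predictors. By Hoeffding's inequality on finite nets, the average converges to its expectation uniformly in $i$ and in the parameters.

Let $\vartheta$ be a true parameter and suppose that the expectation vanishes. For each value of $x$, we obtain an identity $\varphi_u(a+\alpha_1z)=\varphi_{u^*}(a^*+\alpha_1^*z)$ on an interval, and hence an identity of meromorphic functions of $z$. The poles of $\varphi_u$ are exactly the odd multiples of $\pi\sqrt{-1}$, so they determine $a/\alpha_1$ and $|\alpha_1|$. The limit as $z\to+\infty$ determines the sign of $\alpha_1$. Thus $\vartheta^*=\vartheta$. By compactness, $d(\lambda)\ge c$ with probability tending to one. In particular, $J_i\asymp n$.

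For (B4), it suffices by the law of large numbers to show that the functions $(b_0+b_1z+g_kx)/\cosh(t/2)$, with $t$ the predictor of subgroup $k$, cannot all be almost surely constant unless $b_0=b_1=g_k=0$ for all $k$. At $x=0$, analyticity and decay as $z\to\infty$ force the constant, $b_0$ and $b_1$ to vanish. Then $x=1$ forces $g_k=0$.

In Step 1, use the testing fit with working correlation $1/2$, for which $\tau_n\le2$. Let $M\to\infty$ and $\varepsilon\to0$ with $M=o(n\varepsilon^{5})$. Then (B5) holds. Thus (3.4) holds in probability over the design, with all parameters unknown, and $\Lambda\asymp N/n$.

## 6. Discussion

Under (B1)–(B3), two moments determine both the threshold for subgroup identification and, when $\Lambda_{\max}\to0$, the limiting optimal probability of success. Although the responses are bounded, their worst-case error is of Chebyshev type. Allowing $N$ to be much larger than $n$ therefore requires assumptions on higher-order dependence.

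The sharp results concern a bounded number of subgroups with nonvanishing proportions. For many subgroups or very small ones, we have only the sufficient conditions of Proposition 2. We do not treat correlation matrices on the boundary of the attainable range. Nor do we show that unknown parameters cost nothing for every design, since Theorem 2 needs (B4) and (B5).

## Supplementary Material

We use the minimax theorem in the following form: maximum and minimum may be interchanged for a continuous function that is affine in each of two variables ranging over compact convex sets (Sion (1958)).

### S1. Proof of Proposition 1

Given $G(i)=k$, the error probability is at most $Ef_k(Y_i)=\operatorname{tr}(Q_k\Sigma_{ik})$. This proves the first claim.

Let $\mathcal Q$ be the compact convex set of positive semidefinite $(Q_k)$ with $\sum_k\pi_k\operatorname{tr}(Q_k\Sigma_{ik})=1$. By homogeneity,
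$$\Lambda_i^{-1}=\max_{Q\in\mathcal Q}\min_{S,x}\frac{\sum_{k\in S}f_k(x)}{|S|-1}.$$
This number is positive because the means are distinct. By the minimax theorem, it equals $\min_\nu\max_{Q\in\mathcal Q}\sum_k\operatorname{tr}\{Q_kB_k(\nu)\}$, where $\nu$ ranges over the laws of $(S,x)$ and
$$B_k(\nu)=E_\nu\frac{1\{k\in S\}(x-\mu_{ik})(x-\mu_{ik})'}{|S|-1}.$$
The inner maximum is the least $v$ such that $B_k(\nu)\preceq v\pi_k\Sigma_{ik}$ for all $k$. Replacing $x$ by $m_S=E_\nu(x\mid S)$ does not increase any $B_k(\nu)$. The substitution $w_S=\nu(S)/\{v(|S|-1)\}$ now gives (3.2).

A feasible point of (3.2) satisfies $w_S(m_S-\mu_{ik})'\Sigma_{ik}^{-1}(m_S-\mu_{ik})\le1$ for each $k\in S$. Hence $w_S\le1/J_i$, which gives the upper bound. For the lower bound, put weight $\min_k\pi_k/J_i$ on the pair and the point that attain $J_i$. ∎

### S2. Proofs of Proposition 2 and Corollary 1

Thresholding is correct whenever $\max_i\|\tilde\beta_i-\beta_i\|\le\lambda/2$.

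*Part (i).* Let $\theta^0$ be the true parameter. On the parameter set, $c\le\partial^2\ell/\partial t^2\le C$. Hence
$$l(\theta)-l(\theta^0)\ge-e'U(\theta-\theta^0)+c\|U(\theta-\theta^0)\|^2,$$
and therefore
$$l(\theta)\le l(\theta^0)\quad\Longrightarrow\quad\|U(\theta-\theta^0)\|\le C\|H_Ue\|. \tag{S.1}$$
Let $\mathcal E$ be the event $\|H_Ue\|^2\le c_1^2\lambda^2\lambda_{\min}(U'U)$, where $c_1$ is a small constant. On $\mathcal E$, every $\theta$ as in (S.1) lies within $\lambda\min(1/4,\kappa/2)$ of $\theta^0$. Markov's inequality bounds $P(\mathcal E^c)$ as claimed.

*Part (ii).* The map $\vartheta\mapsto n^{-1/2}R^{-1/2}r_i(x,\vartheta)$ is $C$-Lipschitz, uniformly in $x\in[0,1]^n$. Thus $d_i$ is Lipschitz in each argument. Let $\vartheta^0$ be the true parameter of subject $i$, let $\vartheta_1$ be a net point within $\varepsilon$ of it, and let $\tilde\vartheta$ be the fit.

Each variable $n^{-1/2}a_{\vartheta_1\vartheta^*}'R^{-1/2}r_i(Y_i,\vartheta^0)$ has mean zero and variance at most $\tau_n/n$. Outside an event of probability at most $C\tau_n/(n\varepsilon^{p+q+2})$, all these variables are at most $\varepsilon$. In that case, $\max_{\vartheta^*}T_{\vartheta_1\vartheta^*}(Y_i)\le C\varepsilon$.

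By (3.3) and the definition of the fit, $d_i(\vartheta_1,\tilde\vartheta)\le C\varepsilon$. This also holds when $\tilde\vartheta=\vartheta_1$, because $d_i(\vartheta_1,\vartheta_1)=0$. Hence $d_i(\vartheta^0,\tilde\vartheta)\le C\varepsilon<d(\lambda)$, which forces $\|\tilde\beta_i-\beta_i\|\le\lambda/2$. A union bound over $i$ completes the proof.

*Corollary 1.* The eigenvalue assumption gives $\omega\le CN\tau_n$ and $\lambda_{\min}(U'U)\ge c\lambda_{\min}(C_n)$. It remains to prove local minimality on $\mathcal E$.

The refitted estimate $\hat\theta$ satisfies (S.1), so it is an interior point. Put $g_i=n^{-1}\nabla_{\beta_i}l(\hat\theta)$. These vectors sum to zero within each subgroup, and $\nabla_\alpha l(\hat\theta)=0$. Since $\lambda_{\min}(U'U)\le Cn$, a sufficiently small $c_1$ gives
$$\|g_i\|\le Cn^{-1/2}\{\|H_Ue\|+\|U(\hat\theta-\theta^0)\|\}\le\lambda/4.$$
Let $N_k$ be the size of subgroup $k$. By convexity,
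$$\frac{l(\theta)-l(\hat\theta)}n\ge\sum_k\frac1{N_k}\sum_{\substack{i<j\\G(i)=G(j)=k}}(g_i-g_j)'(\beta_i-\beta_j)\ge-\frac\lambda2\sum_{\substack{i<j\\G(i)=G(j)}}\|\beta_i-\beta_j\|.$$
Near $\hat\theta$, each within-subgroup penalty is at least $\lambda\|\beta_i-\beta_j\|/2$. The between-subgroup penalties are constant there, because the distances exceed $\tau\lambda$. Thus $\hat\theta$ is a local minimizer. ∎

### S3. Binary laws that nearly attain the Chebyshev bound

**Lemma 1.** *Let $\mu\in[\kappa,1-\kappa]^n$ and $A=\operatorname{diag}\{\mu_j(1-\mu_j)\}$. Let $\Sigma$ be symmetric with the same diagonal as $A$, and suppose that some binary vector has mean $\mu$ and covariance $A+(1+\kappa)(\Sigma-A)$. There is $c_0>0$, depending only on $\kappa$, with the following property. Suppose that $0<\delta\le1/4$, $m_1,\dots,m_L\in[0,1]^n$ and $a_1,\dots,a_L\ge0$ satisfy*
$$\sum_sa_s(m_s-\mu)(m_s-\mu)'\preceq\Sigma,\qquad (L+1)\sum_sa_s\le c_0\delta^3.$$
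*Then there is a law $P$ on $\{0,1\}^n$, with mean exactly $\mu$ and covariance exactly $\Sigma$, such that $P\ge(1-2\delta)\sum_sa_s\mathrm{Ber}(m_s)$.*

*Proof.* We construct a random conditional mean. Let $\mathcal D=[0,1]^n-\mu$, and let $g(x)=\inf\{t>0:x\in t\mathcal D\}$ be its gauge. The function $g$ is subadditive and positively homogeneous, and $\|x\|_\infty\le g(x)\le\|x\|_\infty/\kappa$. Write $a=\sum_sa_s$ and $x_s=m_s-\mu$. We take $c_0\le1$, so that $a\le\delta$.

*Step 1: create a margin.* Put $u=\delta\kappa/(1+\kappa)$ and $\Gamma=\Sigma-uA$. Since $(1+\kappa)\Sigma-\kappa A\succeq0$, we have $\Gamma\succeq(1-\delta)\Sigma\succ0$. Also $1/(1-u)\le1+\kappa$. Mixing the assumed law with $\mathrm{Ber}(\mu)$ therefore gives a binary vector $Y^*$ with mean $\mu$ and covariance
$$A+\frac{\Sigma-A}{1-u}=\frac{\Gamma}{1-u}.$$
The vector $\xi=\sqrt{1-u}\,(Y^*-\mu)$ has mean zero and covariance $\Gamma$, and $g(\xi)\le1-u/2$.

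*Step 2: remove the covariance needed for the atoms.* Put
$$\bar a_s=(1-2\delta)a_s,\qquad \bar a=\sum_s\bar a_s,\qquad v=\sum_s\bar a_sx_s,\qquad B=\sum_s\bar a_sx_sx_s'.$$
Let $F$ have the $L+1$ columns $\sqrt{\bar a_s}\,x_s$ and $v/\sqrt{1-\bar a}$. By the Cauchy–Schwarz inequality, $vv'\preceq\bar aB$. Hence
$$FF'=B+\frac{vv'}{1-\bar a}\preceq\frac B{1-\bar a}\preceq(1-\delta)\sum_sa_sx_sx_s'\preceq\Gamma.$$
In particular, each row of $F$ has squared norm at most $a$, and $\Omega=F'\Gamma^{-1}F\preceq I$. Define
$$\Phi=\{I+(I-\Omega)^{1/2}\}^{-1},\qquad T=\Phi F'\Gamma^{-1}\xi,\qquad \xi_1=\xi-FT.$$
Diagonalizing $\Omega$ shows that $2\Phi-\Phi\Omega\Phi=I$ and $\operatorname{Cov}(T)=\Phi\Omega\Phi\preceq I$. Consequently,
$$E\xi_1=0,\qquad \operatorname{Cov}(\xi_1)=\Gamma-FF',\qquad E\|FT\|_\infty^2\le(L+1)a.$$

*Step 3: return to the box without changing the moments.* Call a value $x$ of $\xi_1$ bad if $g(x)>1-u/4$. When $\xi_1$ is bad, $\|FT\|_\infty>\kappa u/4$, and so
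$$\|\xi_1\|_\infty\le1+\|FT\|_\infty\le\frac{5\|FT\|_\infty}{\kappa u}.$$
For a bad value $x$ of mass $w$, put $t=\kappa/(2\|x\|_\infty)<1$. Replace this atom by the masses $w(t^{-2}\pm t^{-1})/2$ at the points $\pm tx$. The new masses are nonnegative and $g(\pm tx)\le1/2$. Their first and second moments are again $wx$ and $wxx'$.

We obtain a positive measure supported on $\{g\le1-u/4\}$, with first moment zero and second moment $\Gamma-FF'$. Its total mass is $1+e_0$, where
$$0\le e_0\le\frac4{\kappa^2}E\big(\|\xi_1\|_\infty^2;\ \xi_1\text{ is bad}\big)\le\frac{100(L+1)a}{\kappa^4u^2}.$$
Choose $c_0$ so small that $e_0\le u/32$ and $a/\kappa\le u/32$.

*Step 4: normalize and add the atoms.* Put $b=\{(1+e_0)/(1-\bar a)\}^{1/2}\le1+e_0+a$. Move each point $x$ to $bx-v/(1-\bar a)$, and divide its mass by $b^2$. The resulting measure has mass $1-\bar a$, first moment $-v$, and second moment
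$$\Gamma-FF'+\frac{vv'}{1-\bar a}=\Gamma-B.$$
On its support, $g\le(1+e_0+a)(1-u/4)+2a/\kappa\le1$. Adding the masses $\bar a_s$ at the points $x_s$ gives the law of a vector $\zeta\in\mathcal D$ with mean zero and covariance $\Gamma$.

Finally, let $Y\mid\zeta\sim\mathrm{Ber}(\mu+\zeta)$. Then $EY=\mu$, so the variances of $Y$ are the diagonal entries of $A$. Its off-diagonal covariances are those of $\Gamma$, which equal those of $\Sigma$. Its law dominates $\sum_s\bar a_s\mathrm{Ber}(m_s)$. ∎

### S4. Proof of Theorem 1

Applying the rule of Proposition 1 independently to all subjects gives $\Pi^*\ge\prod_i(1-\Lambda_i)_+$. This product is at least $1-\Lambda$. If $\Lambda_{\max}\le1/2$, it is also at least $\exp\{-(1+2\Lambda_{\max})\Lambda\}\ge e^{-\Lambda}-2\Lambda_{\max}$. It remains to bound $\Pi^*$ from above.

For any $v_i\in[0,\Lambda_i]$, scaling the optimal weights gives a feasible point $(w_S,m_S)$ of (3.2) with objective value $v_i$. For each $k$, the masses $w_S/\pi_k$ with $S\ni k$ number fewer than $2^K$ and sum to at most $v_i/\kappa$. Note that $K\le1/\kappa$. By Lemma 1, there is $c_2>0$ such that, whenever $\delta\le1/4$ and $v_i\le c_2\delta^3$, we can choose laws satisfying (2.1) and
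$$\pi_kP_{ik}\ge(1-2\delta)\sum_{S\ni k}w_S\mathrm{Ber}(m_S),\qquad k=1,\dots,K. \tag{S.2}$$

*Part (ii).* Let a rule assign label $k$ with probability $\phi_k(y)$. Since $\sum_{k\in S}(1-\phi_k)\ge|S|-1$, its error under (S.2) is
$$\sum_k\pi_k\int(1-\phi_k)\,dP_{ik}\ge(1-2\delta)v_i. \tag{S.3}$$
We claim that, for every $\nu>0$,
$$\Pi^*\le\exp\Big\{-\sum_i\min(\Lambda_i,\nu)\Big\}+C\nu^{1/3}. \tag{S.4}$$
We may assume that $\nu$ is small. Take $v_i=\min(\Lambda_i,\nu)$, $\delta=(\nu/c_2)^{1/3}$ and $N_0=\lceil\nu^{-1/2}\rceil$. Any $N_0$ of the $v_i$ sum to at most $2\nu^{1/2}$, so (S.4) is immediate when $N\le N_0$.

Otherwise, reveal the first $N_0$ labels. If all subgroups occur among them, a correct partition determines all the other labels. The pairs $(G(i),Y_i)$ are independent, so the posterior distribution of the labels is a product. The best probability of guessing all remaining labels is therefore the product of the individual Bayes success probabilities. By (S.3),
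$$\Pi^*\le K(1-\kappa)^{N_0}+\exp\Big\{-(1-2\delta)\sum_{i>N_0}v_i\Big\}.$$
Since $e^{-(1-2\delta)x}\le e^{-x}+C\delta$ for $x\ge0$, this proves (S.4). Taking $\nu=\Lambda_{\max}$ proves (ii).

*Part (i).* Take $\delta=1/4$ and $v_i=\min(\Lambda_i,c_2/64)$. Every $S\ni k$ contains another label. By (S.2), the Bayes error for deciding whether $G(i)=k$ is therefore at least $b_{ik}=\frac12\sum_{S\ni k}w_S$. Moreover, $\sum_kb_{ik}\ge v_i/2$.

Number the subjects so that $\Lambda_1$ is smallest. Then some $k$ satisfies $\sum_{i\ge2}b_{ik}\ge c\min(1,\Lambda)$. Given $G(1)=k$, a correct partition decides, for every $i\ge2$, whether $G(i)=k$. By independence,
$$1-\Pi^*\ge\pi_k\Big\{1-\prod_{i\ge2}(1-b_{ik})\Big\}\ge c\min(1,\Lambda).$$
The statement about $J_i$ follows from Proposition 1. ∎

### S5. Proofs of Theorem 2 and Corollary 2

All probability bounds in this section are uniform over $\mathcal P$. By (B2) and (B5), with probability tending to one, the pilot partition is correct and each half contains all subgroups. It therefore suffices to analyze the algorithm that is given the true pilot partition. Let $\eta^0$ be the true parameter, with the subgroups named accordingly.

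*Step 1: estimation.* Let $W$ stack the matrices $W_i$ of the first half. Since $R^{-1}\preceq CI$, condition (B4) and the law of large numbers give $W'W\succeq cMnI$ with probability tending to one. Also, $E\|H_We\|^2\le(Kp+q)n$, because $\lambda_{\max}(R^0)\le n$. The argument for (S.1) yields $\|\tilde\eta-\eta^0\|=O_p(M^{-1/2})$. Thus $\eta^0$ lies in the convex search region of Step 3 of the algorithm with probability tending to one.

Condition on the pilot labels and on the responses of the first half. Then $\psi(\eta^0)$ is a sum of independent centered terms. Since $R^0\preceq\tau_nR$, its conditional second moment satisfies
$$E\|\psi(\eta^0)\|^2\le\frac{\tau_n}{(Mn)^2}\sum_{i=M+1}^{2M}\operatorname{tr}\{W_i'A_i(\tilde\eta)^{1/2}R^{-1}A_i(\tilde\eta)^{1/2}W_i\}\le\frac{C\tau_n}{Mn}.$$

At linear predictor $t$, the Pearson residual is $ye^{-t/2}-(1-y)e^{t/2}$. Hence
$$-\nabla\psi(\eta)=\frac1{Mn}\sum_{i=M+1}^{2M}W_i'A_i(\tilde\eta)^{1/2}R^{-1}S_i(\eta)W_i,$$
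where $S_i(\eta)$ is diagonal with entries $\{ye^{-t/2}+(1-y)e^{t/2}\}/2$. Note that $E\{S_i(\eta^0)\mid G(i)=k\}=A_{ik}^{1/2}$.

Replacing both $\eta$ and $\tilde\eta$ by $\eta^0$ changes this derivative by $o_p(1)$, uniformly on the search region. The result is an average of $M$ independent bounded matrices, whose mean is at least $\kappa I$ by (B4). Thus, with probability tending to one,
$$\|\psi(\eta)-\psi(\eta^0)\|\ge\tfrac\kappa2\|\eta-\eta^0\|$$
throughout the region. Since $\|\psi(\hat\eta)\|\le\|\psi(\eta^0)\|$, we obtain
$$\|\hat\eta-\eta^0\|=O_p\big(\{\tau_n/(Mn)\}^{1/2}\big)=o_p(n^{-1/2}). \tag{S.5}$$

*Step 2: the estimated moments.* Put $V_{ik}=A_{ik}^{1/2}RA_{ik}^{1/2}\succeq cI$, and let $\hat V_{ik}$ be its estimate. Since $\|R^{1/2}\|\le\sqrt n$, for every vector $x$ we have
$$\big|(x'\hat V_{ik}x)^{1/2}-(x'V_{ik}x)^{1/2}\big|\le C\sqrt n\,\|\hat\eta-\eta^0\|\,\|x\|.$$
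The error $b_{ik}=\hat\mu_{ik}-\mu_{ik}$ has norm at most $C\sqrt n\,\|\hat\eta-\eta^0\|$. By (S.5), there is a deterministic $\delta\to0$ such that, with probability tending to one, for all $i$ and $k$,
$$\frac{V_{ik}}{1+\delta}\preceq\hat V_{ik}\preceq(1+\delta)V_{ik},\qquad b_{ik}b_{ik}'\preceq\delta^2V_{ik},\qquad\frac1{1+\delta}\le\frac{\hat\pi_k}{\pi_k}\le1+\delta. \tag{S.6}$$

*Step 3: stability of the program.* Work on the event (S.6). Let $(Q_k)$ attain $\Lambda_i^R$, which is eventually at most one. Let $\tilde f_k$ be the quadratic $f_k$ recentered at $\hat\mu_{ik}$. Then
$$f_k(x)\le(1+\delta)\tilde f_k(x)+(1+\delta^{-1})b_{ik}'Q_kb_{ik}\le(1+\delta)\tilde f_k(x)+2\delta\operatorname{tr}(Q_kV_{ik}).$$
Because $\sum_k\operatorname{tr}(Q_kV_{ik})\le1/\kappa$, the matrices $(1+C\delta)Q_k$ are feasible for the estimated program. Its value is therefore at most $(1+C\delta)\Lambda_i^R$.

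Let $(\hat Q_k)$ solve the estimated program. Given the pilot sample, subject $i>2M$ is misclassified with probability at most
$$\sum_k\pi_k\operatorname{tr}\{\hat Q_k(\Sigma_{ik}+b_{ik}b_{ik}')\}\le(\tau_n+\delta^2)\sum_k\pi_k\operatorname{tr}(\hat Q_kV_{ik})\le(1+C\delta)\tau_n\Lambda_i^R.$$
These errors are conditionally independent. Since $\tau_n\max_i\Lambda_i^R\to0$, the probability of no error is at least $\exp(-\tau_n\sum_i\Lambda_i^R)-o(1)$. When $R=R^0$, Theorem 1(ii) gives the matching upper bound, and (3.4) follows.

*Step 4: estimated correlation.* Let $\hat\rho$ average the products of Pearson residuals at $\tilde\eta$ over the first $M$ subjects. We use adjacent visits in the AR(1) case and all pairs of distinct visits in the exchangeable case. At $\eta^0$, this is an average of $M$ independent bounded variables with mean $\rho$. It is also Lipschitz in $\eta$, so $\hat\rho\to\rho$ in probability.

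It follows that
$$\{1-o_p(1)\}R^0\preceq R(\hat\rho)\preceq\{1+o_p(1)\}R^0.$$
For exchangeable matrices, compare the two eigenvalues. For AR(1) matrices, use $\|R(\hat\rho)-R^0\|\le2\sum_{d\ge1}|\hat\rho^d-\rho^d|$. Since $\hat\rho$ uses only the first half, Steps 1–3 apply with $R(\hat\rho)$ in $\psi$ and in $\hat V_{ik}$. This proves Theorem 2.

*Corollary 2.* We have $\Lambda_i\asymp(n\Delta^2)^{-1}$. By passing to subsequences, it suffices to consider two cases.

If $n\Delta^2>4N^{3/4}$, then $\lambda<\Delta/2$ and $\Lambda_{\max}\to0$. Since $\Delta$ is bounded, $n\lambda^2\ge cN^{3/4}$. The design assumption gives (B4), and the bound in Proposition 2(i) for the pilot is $O\{M/(n\lambda^2)\}=O(N^{-1/4})$. Theorem 2 applies.

If $n\Delta^2\le4N^{3/4}$, then every $\Lambda_i$ is at least $cN^{-3/4}$. Taking $\nu=cN^{-3/4}$ in (S.4) shows that $\Pi^*\to0$. All three quantities in (3.4) then tend to zero. ∎

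### S6. Condition (B3) for Markov chains

The case $\rho=0$ is immediate, so let $0<|\rho|<1$. Fix a lag $d$. Say that two pairs of the form $\{j,j+d\}$ conflict if they contain equal or adjacent indices. Each pair conflicts with at most eight others. The pairs can therefore be divided into nine classes without conflicts.

Fix a class, and condition on all coordinates outside its pairs. By the Markov property, the pairs are conditionally independent. Each cell of their conditional $2\times2$ tables has probability at least a constant $c_3>0$. Add $t_j(-1)^{y_j+y_{j+d}}$ to the table of the pair $\{j,j+d\}$, where $|t_j|\le c_3$. This preserves all conditional means. It increases $E(y_jy_{j+d})$ by $t_j$ and changes no other moment of order at most two.

Now choose the lag $d\ge1$ with probability $(1-|\rho|)|\rho|^{d-1}$, and choose one of its nine classes uniformly. Make no change if the class is empty. With $\sigma_j$ the standard deviation of $y_j$, take
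$$t_j=\frac{9\kappa\rho^d\sigma_j\sigma_{j+d}}{(1-|\rho|)|\rho|^{d-1}}.$$
For sufficiently small $\kappa$, we have $|t_j|\le c_3$. The mixture has the original means and the correlations $(1+\kappa)\rho^d$, as (B3) requires. ∎
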